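\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{natbib}
\usepackage{float}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathrm{E}}
\newcommand{\ii}{\mathrm{i}}
\begin{document}
\begin{center}
  \Large
  \textbf{Nearly minimal orthogonal arrays for two-level interaction
  models on a restricted design region}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
  We consider two-level models with $K$ factors and all interactions
  of up to $m$ factors, when the number of factors at the high level
  has to lie between two bounds. We give an explicit condition on the
  bounds without which no design is as efficient as the full
  factorial. Under this condition, and after an asymptotically
  negligible relaxation of the bounds, full efficiency is attained by
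  an orthogonal array which is almost as small as the smallest one on
  the unrestricted region. For fixed $m$ the number of runs exceeds
  the number of parameters by only a polylogarithmic factor. The
  construction covers all $m=o(K)$, as well as simultaneous
  restrictions on several linear scores.
\end{abstract}

\section{Introduction}
\citet{FHS} studied the calibration of test items which are built from
$K$ binary rules, of which at least $L$ and at most $U$ may be active.
They showed that the main effects model admits an approximate design
as efficient as the full factorial if and only if
\begin{equation}
  \label{eq:FHS}
  (K-2L)(2U-K)\geq K\,.
\end{equation}
Their designs use all items with certain numbers of active rules, and
so have exponentially many support points. They left two questions for
further work: the relation to orthogonal arrays, and models with
interactions.

Without restrictions, orthogonal arrays are what makes factorial
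experiments affordable. For a model of fixed order with $p$ parameters
they give exactly uncorrelated estimates of minimal variance from
$O(p)$ runs. We show that nearly all of this economy survives on the
restricted region, essentially up to the point at which fully
efficient designs cease to exist at any size.

Section~\ref{sec:items} describes the restrictions of interest and
Section~\ref{sec:model} the model. The form of the designs is explained
in Section~\ref{sec:structure}, and the results are stated in
Section~\ref{sec:results}. The appendices contain the proofs and a
table.

Earlier work gives either narrow bounds or few runs. For two-factor
interactions and symmetric bounds, \citet{FS} found the exact threshold
for approximate designs. For general order $m$, \citet{BHLV} showed
that the narrowest admissible symmetric bounds have $U-L$ of order
$\sqrt{mK}$; the width $10\sqrt{mK}$ suffices
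\citep[see][Lemma~22]{DILV}. Necessary conditions come from the covering
radius bound of \citet{Tiet}, which \citet{BOS} refine for even
strength. \citet[Section~1]{Bazzi} reports that this bound is tight for
approximate designs up to a factor $2$ when the strength is below
$K^{1/3}/\log^2K$. Carath\'eodory's theorem reduces all these designs
to $O(K^{2m})$ weighted support points, which is of order $p^2$.
Randomly chosen supports need that many points even on the full cube
\citep{AH}. On the other hand, cosets of dual BCH codes have $O(p)$
runs, but the width guaranteed by Weil's bound is of order $m\sqrt K$
\citep[see][Claim~23]{DILV}. General rounding procedures \citep{ALSW}
also give $O(p)$ runs, but only approximate orthogonality. The arrays
obtained here are exactly orthogonal, and have both the asymptotically
optimal width and a nearly optimal size.

\section{Restricted item pools}
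\label{sec:items}
Every distinct run of a calibration experiment is an item which has to
be produced and checked. With $30$ rules and all two-factor
interactions there are $466$ parameters, but more than $155$ million
items with exactly $15$ active rules. A design which is invariant under
all permutations of the rules therefore has to be replaced by a small
fraction with the same information matrix.

The number of active rules is only one measure of difficulty. The rules
may fall into several classes, each with its own bounds, or they may
carry different weights known from earlier studies. In each case the
restriction concerns a few linear scores of the item. Our construction
treats such restrictions in the same way, provided that no single rule
dominates a score.

\section{Model, Information and Orthogonal Arrays}
\label{sec:model}
For $\bm{x}\in\{-1,+1\}^K$ let $d(\bm{x})$ be the number of entries
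$+1$, and put
\begin{equation*}
  S(\bm{x})=\sum_{j=1}^K x_j=2d(\bm{x})-K\,,\qquad
  \mathcal{X}_{L,U}=\{\bm{x}\,|\,L\leq d(\bm{x})\leq U\}\,.
\end{equation*}
For $T\subseteq\{1,\ldots,K\}$ write $x_T=\prod_{j\in T}x_j$. In the
model of order $m$, where $1\leq m\leq K/2$, the observations are
uncorrelated with equal variances and have mean
$\sum_{|T|\leq m}\beta_Tx_T$. There are $p=\sum_{j\leq m}\binom Kj$
parameters.

An approximate design $\xi$ is a probability measure on the design
region. Its information matrix is
\begin{equation*}
  \mathbf{M}(\xi)=\Bigl(\int x_Tx_{T'}\,\mathrm{d}\xi\Bigr)_{|T|,|T'|\leq m}\,.
\end{equation*}
The diagonal entries equal $1$, so $\det\mathbf{M}(\xi)\leq1$, with
equality only for $\mathbf{M}(\xi)=\mathbf{I}_p$. In that case $\xi$ is
called \emph{fully efficient}. It is then $D$-, $A$- and $E$-optimal
among all designs on the whole cube.

A design has \emph{strength} $t$ if $\int x_T\,\mathrm{d}\xi=0$ for
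$1\leq|T|\leq t$. Thus full efficiency means strength $2m$. An exact
design of strength $t$, that is, a list of $N$ equally weighted runs
with this property, is an \emph{orthogonal array}. It is \emph{simple}
if its runs are distinct. Let $N(K,t)$ be the smallest number of runs
of an orthogonal array of strength $t$ on the unrestricted cube. For
$2\leq t\leq K$,
\begin{equation}
  \label{eq:sizes}
  \sum_{j\leq t/2}\binom Kj\leq N(K,t)\leq 2(eK/t)^t\,,
  \qquad N(K,2m)\leq(2K)^m\,.
\end{equation}
These are the bound of \citet{Rao}, the Gilbert--Varshamov bound and
the BCH construction \citep[see][]{HSS}. Both upper bounds are achieved
by regular fractions, which can be taken to be subgroups of
$\{-1,+1\}^K$.

Below, $\|\cdot\|$ is the Euclidean or spectral norm, logarithms are
natural, and $c,C,C_1,\ldots$ are positive absolute constants.

\section{Structure of the Designs}
\label{sec:structure}
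We divide the factors into groups and fold over whole groups at a time.
The essential point is that the fold-over plan may be chosen separately
for each run of the initial design.

\begin{lemma}
  \label{lem:fold}
  Let $G_1,\ldots,G_B$ partition $\{1,\ldots,K\}$. Let $\mathcal{Y}$ be
  a list of $N_0$ runs with $\sum_{\bm{y}\in\mathcal{Y}}y_T=0$ for
  every $T$ with $1\leq|T|\leq t$ which meets each group in an even
  number of factors. For each $\bm{y}\in\mathcal{Y}$ let
  $\mathcal{S}(\bm{y})$ be any orthogonal array of strength $t$ with
  $B$ factors and $N_1$ runs. Then the $N_0N_1$ runs
  \begin{equation}
    \label{eq:fold}
    x_j=s_by_j\quad(j\in G_b)\,,\qquad
    \bm{y}\in\mathcal{Y}\,,\ \bm{s}\in\mathcal{S}(\bm{y})\,,
  \end{equation}
  form an orthogonal array of strength $t$.
\end{lemma}

For the runs in~\eqref{eq:fold} we have $S(\bm{x})/\sqrt K=\sum_bs_bu_b$,
where $u_b=K^{-1/2}\sum_{j\in G_b}y_j$. If $B$ is somewhat larger than
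$\log N_0$, one can arrange that $\sum_bu_b^2$ is close to $1$ for all
$\bm{y}$ at once. It remains to solve, for each $\bm{y}$, a restricted
design problem with weights $u_b$ and only $B$ factors. There we can
afford $(eB/t)^{Ct}$ runs. Grouping of coordinates is familiar from
pseudorandom generators for threshold functions \citep{MZ}, where it
makes a sum look normal. Here the signs are adapted to the group totals
in order to confine the sum to a prescribed set.

The sets which can be prescribed are described by cubature. A
\emph{normal formula of degree $t$} on $\mathbb{R}^q$ is a finitely
supported probability measure whose moments of total degree at most $t$
are those of $\mathrm{N}(\bm{0},\mathbf{I}_q)$. Its support points are
called nodes.

Let $H_0=1$ and $H_{j+1}(z)=zH_j(z)-H_j'(z)$ be the Hermite polynomials,
and let $h_j$ be the largest zero of $H_j$. If $z_1,\ldots,z_m$ are the
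zeros of $H_m$, then
\begin{equation}
  \label{eq:ratio}
  r_m(z)=\frac{H_{m+1}(z)}{H_m(z)}=z-\sum_{i=1}^m\frac1{z-z_i}
\end{equation}
increases from $-\infty$ to $\infty$ on $(h_m,\infty)$. Let
$\mathbf{J}_\tau$ be the symmetric tridiagonal matrix of order $m+1$
with diagonal $(0,\ldots,0,\tau)$ and off-diagonal
$(\sqrt1,\ldots,\sqrt m)$. The following facts are classical
\citep[cf.][]{Golub}.

\begin{lemma}
  \label{lem:jacobi}
  The eigenvalues of $\mathbf{J}_\tau$ are the nodes of a normal formula
  of degree $2m$, and of degree $2m+1$ if $\tau=0$. They lie in
  $[-\alpha_L,\alpha_U]$ if and only if $\alpha_L,\alpha_U>h_m$ and
  $-r_m(\alpha_L)\leq\tau\leq r_m(\alpha_U)$.
\end{lemma}

Note that $\|\mathbf{J}_\tau\|\leq2\sqrt m+|\tau|$ and
$\sqrt m\leq h_{m+1}=\|\mathbf{J}_0\|\leq2\sqrt m$.

\section{Fully Efficient Exact Designs}
\label{sec:results}
For bounds $0\leq L\leq U\leq K$ define the standardised margins
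\begin{equation*}
  \alpha_L=\frac{K-2L}{\sqrt{K-m+1}}\,,\qquad
  \alpha_U=\frac{2U-K}{\sqrt{K-m+1}}\,,
\end{equation*}
and consider the condition
\begin{equation}
  \label{eq:wide}
  \alpha_L>h_m\,,\qquad\alpha_U>h_m\,,\qquad
  r_m(\alpha_L)+r_m(\alpha_U)\geq0\,.
\end{equation}
For $m=1$ this is exactly~\eqref{eq:FHS}. For $m=2$ it says that
$\alpha_L,\alpha_U>1$ and
$(\alpha_L^2-1)(\alpha_U^2-1)\geq2(\alpha_L\alpha_U-1)$.

\begin{theorem}
  \label{thm:main}
  There is an absolute constant $C$ such that the following holds for
  the model of order $m$.
  \begin{itemize}
  \item[(a)] If $\mathcal{X}_{L,U}$ carries a fully efficient
    approximate design, then~\eqref{eq:wide} holds.
  \item[(b)] Suppose that~\eqref{eq:wide} holds. Let
    $0<\varepsilon\leq1$ and $Q=\varepsilon^{-1}\log(eK/m)$, and assume
    $K\geq mQ^C$. Then there is a simple orthogonal array of strength
    $2m$ with
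    \begin{equation*}
      N\leq N(K,2m)\,Q^{Cm}
    \end{equation*}
    runs, all of which satisfy
    \begin{equation}
      \label{eq:relaxed}
      L-\varepsilon\sqrt{mK}\leq d(\bm{x})\leq U+\varepsilon\sqrt{mK}\,.
    \end{equation}
  \end{itemize}
\end{theorem}

Part (a) is a two-sided form of the argument of \citet{Tiet}; the new
assertion is (b). For fixed $\varepsilon$ it covers all orders $m$ up to
a constant fraction of $K$. For a fixed order it gives the following.

\begin{corollary}
  \label{cor:fixed}
  Let $m$ be fixed and $K$ sufficiently large. If $\mathcal{X}_{L,U}$
  carries any fully efficient approximate design, then, after relaxing
  each bound by $\sqrt K/\log K$, there is a fully efficient exact
  design with at most $p\,(\log K)^{Cm}$ runs.
\end{corollary}

When $L+U=K$, condition~\eqref{eq:wide} becomes
$K-2L\geq h_{m+1}\sqrt{K-m+1}$. In this case the optimal constant in
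the width and the optimal exponent in the size are attained together,
for every sublinear strength.

\begin{corollary}
  \label{cor:sym}
  Let $K\to\infty$, $2\leq t=o(K)$ and $m=\lfloor t/2\rfloor$. There are
  simple orthogonal arrays of strength $t$ with $N(K,t)^{1+o(1)}$ runs
  and
  \begin{equation*}
    \max_{\bm{x}}|S(\bm{x})|\leq(1+o(1))\,h_{m+1}\sqrt K\,.
  \end{equation*}
  Every design of strength $t$ has a support point with
  $|S(\bm{x})|\geq(1-o(1))\,h_{m+1}\sqrt K$.
\end{corollary}

No knowledge of the growth of $N(K,t)$ beyond~\eqref{eq:sizes} is
needed. Table~\ref{tab:widths} compares the constants with earlier
ones. For $t\to\infty$ we have $h_{m+1}\sim\sqrt{2t}$, so the arrays are
codes of dual distance greater than $t$ with covering radius at least
$K/2-(1+o(1))\sqrt{tK/2}$. Hence Tiet\"av\"ainen's bound is
asymptotically attained by codes of nearly minimal size.

For main effects the logarithmic factor can be removed.

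\begin{corollary}
  \label{cor:main}
  Let $m=1$, $0<\varepsilon\leq1$ and $K\geq(2/\varepsilon)^C$.
  If~\eqref{eq:FHS} holds, there is an orthogonal array of strength $2$
  with at most $(2/\varepsilon)^CK$ runs, all of which
  satisfy~\eqref{eq:relaxed}.
\end{corollary}

Theorem~\ref{thm:main}(b) is derived from a result on $q$ simultaneous
scores, which we write as
\begin{equation*}
  \bm{\ell}(\bm{x})=\sum_{j=1}^Kx_j\bm{a}_j\in\mathbb{R}^q\,,\qquad
  \sum_{j=1}^K\bm{a}_j\bm{a}_j^\top=\mathbf{I}_q\,.
\end{equation*}
Any linearly independent scores can be brought into this form by a
linear transformation.

\begin{theorem}
  \label{thm:scores}
  There is an absolute constant $C$ with the following property. Let
  $2\leq t\leq K$, $R\geq1$, $0<\varepsilon\leq1$ and
  $Q=qR\varepsilon^{-1}\log(2eK/t)$, and suppose that
  $\|\bm{a}_j\|\leq Q^{-C}/\sqrt t$ for all $j$. Let $\nu$ be a normal
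  formula of degree $t$ on $\mathbb{R}^q$ whose nodes have norm at most
  $R\sqrt t$. Then there is a simple orthogonal array of strength $t$
  with at most $N(K,t)\,Q^{Ct}$ runs such that, for every run $\bm{x}$,
  the score $\bm{\ell}(\bm{x})$ is within distance $\varepsilon\sqrt t$
  of a node of $\nu$.
\end{theorem}

For example, taking for $\nu$ a product of one-dimensional formulae
shows that $q$ orthogonal scores can all be confined at once to
intervals which are asymptotically as narrow as for a single score.

The cubature condition is also necessary in the limit. Fix $t$, $q$ and
a compact set $\Omega\subseteq\mathbb{R}^q$. Suppose that designs of
strength $t$ with $\bm{\ell}(\bm{x})\in\Omega$ exist along a sequence
with $\max_j\|\bm{a}_j\|\to0$. The moments of $\bm{\ell}(\bm{x})$ up to
degree $t$ are those under the full factorial, and these tend to the
normal moments. A weak limit point and Carath\'eodory's theorem then
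give a normal formula of degree $t$ with nodes in $\Omega$.

\section{Concluding Remarks}
Up to the stated relaxation, a restriction on the number of active
rules either excludes full efficiency altogether or costs very little
in the number of runs. Which case occurs is decided
by~\eqref{eq:wide}.

The results are asymptotic. The constants from the proofs are large,
and they do not yield usable plans for a handful of rules. We do not
know whether the relaxation in~\eqref{eq:relaxed} can be reduced to a
constant at a comparable run size, or whether the logarithmic factor is
needed for $m\geq2$. Since the fold-over plans depend non-linearly on
the runs, the arrays are in general not regular fractions. Whether
regular fractions can reach a width of order $\sqrt{tK}$ uniformly in
$t$ is not decided here.

\section*{Appendix A: Proofs}
\begin{proof}[Proof of Lemma~\ref{lem:fold}]
  Let $1\leq|T|\leq t$, and let $I$ be the set of $b$ for which
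  $|T\cap G_b|$ is odd. Then $x_T=y_Ts_I$ and $|I|\leq t$. If
  $I\neq\emptyset$, the sum over $\bm{s}\in\mathcal{S}(\bm{y})$ vanishes
  for each $\bm{y}$. If $I=\emptyset$, the total is
  $N_1\sum_{\bm{y}}y_T=0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:jacobi}]
  Number the rows $0,\ldots,m$. The spectral measure of
  $\mathbf{J}_\tau$ at the first unit vector has $k$-th moment
  $(\mathbf{J}_\tau^k)_{00}$. This is a sum over closed walks of length
  $k$ from $0$, and for $k\leq2m$ none of them uses the entry $\tau$.
  For $k\leq2m$, and for $k=2m+1$ if $\tau=0$, it thus equals the
  corresponding entry for the infinite Jacobi matrix of the Hermite
  polynomials, which is the $k$-th normal moment.

  The characteristic polynomial of $\mathbf{J}_\tau$ is
  $H_{m+1}-\tau H_m$. So the largest eigenvalue is the unique solution
  of $r_m(z)=\tau$ in $(h_m,\infty)$. It is at most $\alpha_U$ if and
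  only if $\alpha_U>h_m$ and $r_m(\alpha_U)\geq\tau$. The smallest
  eigenvalue is treated in the same way, because $-\mathbf{J}_\tau$ is
  conjugate to $\mathbf{J}_{-\tau}$ by $\mathrm{diag}(1,-1,1,\ldots)$.
\end{proof}

The fold-over plans are built in three auxiliary lemmas. For
$\bm{u}_1,\ldots,\bm{u}_B\in\mathbb{R}^q$ and $0<\eta\leq1/2$ define
\begin{equation}
  \label{eq:kernel}
  \kappa(\bm{z},\bm{s})
  =\E\prod_{b=1}^B\bigl(1+(1-\eta)s_b\bm{u}_b^\top(\bm{z}+\ii\bm{W})\bigr)\,,
  \qquad\bm{W}\sim\mathrm{N}(\bm{0},\mathbf{I}_q)\,,
\end{equation}
for $\bm{z}\in\mathbb{R}^q$ and $\bm{s}\in\{-1,+1\}^B$. This average of
Riesz products is a discrete counterpart of Mehler's kernel. It is real
by the symmetry of $\bm{W}$. It may be negative, but only where it is
very small.

\begin{lemma}
  \label{lem:kernel}
  Let $\Theta>0$ and suppose that
  \begin{equation*}
    \Bigl\|\sum_b\bm{u}_b\bm{u}_b^\top-\mathbf{I}_q\Bigr\|\leq\frac\eta4\,,
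    \qquad
    \omega=\max_b\|\bm{u}_b\|\leq
    \min\Bigl\{\frac{\eta}{4\Theta},\frac{\eta^{3/2}}q\Bigr\}\,.
  \end{equation*}
  Then every pair $(\bm{z},\bm{s})$ satisfies at least one of
  \begin{itemize}
  \item[(i)] $\kappa(\bm{z},\bm{s})>0$ and
    $\|\bm{z}-(1-\eta)\sum_bs_b\bm{u}_b\|\leq3\eta\Theta$;
  \item[(ii)] $|\kappa(\bm{z},\bm{s})|\leq
    \eta^{-q/2}\exp\bigl((\|\bm{z}\|^2-\eta\Theta^2)/2\bigr)$.
  \end{itemize}
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:kernel}]
  Put $\bm{v}_b=(1-\eta)s_b\bm{u}_b$. On the ball
  $\|\bm{\theta}\|\leq\Theta$ we have
  $|\bm{v}_b^\top\bm{\theta}|\leq\eta/4$, so we may define
  \begin{equation*}
    F(\bm{\theta})=\tfrac12\|\bm{\theta}-\bm{z}\|^2
    +\sum_b\log(1+\bm{v}_b^\top\bm{\theta})\,,\qquad
    \tilde{\bm{v}}_b=\frac{\bm{v}_b}{1+\bm{v}_b^\top\bm{\theta}}\,.
  \end{equation*}
  The gradient of $F$ is $\bm{\theta}-\bm{z}+\sum_b\tilde{\bm{v}}_b$
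  and its Hessian is
  $\mathbf{D}=\mathbf{I}_q-\sum_b\tilde{\bm{v}}_b\tilde{\bm{v}}_b^\top$.
  Since
  \begin{equation*}
    1-3\eta\leq\frac{(1-\eta)^2(1-\eta/4)}{(1+\eta/4)^2}\,,\qquad
    \frac{(1-\eta)^2(1+\eta/4)}{(1-\eta/4)^2}\leq1-\eta\,,
  \end{equation*}
  the eigenvalues of $\mathbf{D}$ lie in $[\eta,3\eta]$ throughout the
  ball. Also $\|\tilde{\bm{v}}_b\|\leq\omega$ and
  $\sum_b\|\tilde{\bm{v}}_b\|^2\leq q$.

  With $\bm{\zeta}=\bm{z}+\ii\bm{w}$, definition~\eqref{eq:kernel} reads
  \begin{equation*}
    \kappa(\bm{z},\bm{s})=(2\pi)^{-q/2}\int_{\mathbb{R}^q}
    e^{(\bm{\zeta}-\bm{z})^\top(\bm{\zeta}-\bm{z})/2}
    \prod_b(1+\bm{v}_b^\top\bm{\zeta})\,\mathrm{d}\bm{w}\,.
  \end{equation*}
  The integrand is entire and has Gaussian decay in $\bm{w}$. By
  Cauchy's theorem in each coordinate we may therefore take
  $\bm{\zeta}=\bm{\theta}+\ii\bm{w}$ instead, for any $\bm{\theta}$ in
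  the ball. Let $\phi(y)=(1+\ii y)e^{-\ii y-y^2/2}$ for real $y$. Using
  $1+\bm{v}_b^\top\bm{\zeta}
  =(1+\bm{v}_b^\top\bm{\theta})(1+\ii\tilde{\bm{v}}_b^\top\bm{w})$
  and collecting the exponents gives
  \begin{equation}
    \label{eq:saddle}
    \kappa(\bm{z},\bm{s})=\frac{e^{F(\bm{\theta})}}{\sqrt{\det\mathbf{D}}}\,
    \E\Bigl[e^{\ii\bm{V}^\top\nabla F(\bm{\theta})}
    \prod_b\phi(\tilde{\bm{v}}_b^\top\bm{V})\Bigr]\,,\qquad
    \bm{V}\sim\mathrm{N}(\bm{0},\mathbf{D}^{-1})\,.
  \end{equation}
  We have $|\phi|\leq1$ and $\phi'(y)=-\ii y^2e^{-\ii y-y^2/2}$, so
  $|\phi(y)-1|\leq|y|^3/3$. As the third absolute normal moment is less
  than $2$,
  \begin{equation}
    \label{eq:cubic}
    \E\Bigl|\prod_b\phi(\tilde{\bm{v}}_b^\top\bm{V})-1\Bigr|
    \leq\frac23\,\eta^{-3/2}\sum_b\|\tilde{\bm{v}}_b\|^3
    \leq\frac23\,\eta^{-3/2}\omega q\leq\frac23\,.
  \end{equation}

  Now let $\bm{\theta}$ minimise $F$ on the ball. If
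  $\|\bm{\theta}\|<\Theta$, then $\nabla F(\bm{\theta})=\bm{0}$, and
  $\kappa(\bm{z},\bm{s})>0$ by~\eqref{eq:saddle} and~\eqref{eq:cubic}.
  Moreover
  $\|\bm{z}-\sum_b\bm{v}_b\|=\|\nabla F(\bm{0})\|\leq3\eta\Theta$, so
  (i) holds. If $\|\bm{\theta}\|=\Theta$, minimality gives
  $\bm{\theta}^\top\nabla F(\bm{\theta})\leq0$. By strong convexity,
  $\|\bm{z}\|^2/2=F(\bm{0})\geq F(\bm{\theta})+\eta\Theta^2/2$, and (ii)
  follows from~\eqref{eq:saddle}.
\end{proof}

The next lemma turns a design of approximate strength $t$ into an
orthogonal array. Corrections of this type go back to \citet{AGM}. To
stay near the given support we correct locally by inclusion and
exclusion, in the spirit of the local decodability used by \citet{KLP}.
For $B\geq t\geq2$ let $\mathcal{I}$ be the family of non-empty subsets
of $\{1,\ldots,B\}$ of size at most $t$, and put
\begin{equation*}
  P=|\mathcal{I}|\leq(eB/t)^t\,,\qquad
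  N_1=2^{t+3}P^6\leq(eB/t)^{9t}\,.
\end{equation*}

\begin{lemma}
  \label{lem:round}
  Let $\mu$ be a probability measure on $\{-1,+1\}^B$ with
  $|\int s_I\,\mathrm{d}\mu|\leq1/(2P^2)$ for all $I\in\mathcal{I}$.
  Then there is an orthogonal array of strength $t$ with exactly $N_1$
  runs, each of which differs from a support point of $\mu$ in at most
  $t$ entries.
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:round}]
  Draw $n=8P^5$ independent points $\bm{s}^{(1)},\ldots,\bm{s}^{(n)}$
  from $\mu$. By Chebyshev's inequality, $\sum_is_I^{(i)}$ deviates from
  its mean by more than $n/(2P^2)$ with probability at most $1/(2P)$.
  So we can fix a sample with $|\sum_is_I^{(i)}|\leq n/P^2$ for all
  $I\in\mathcal{I}$.

  For each $i$ and each $J\in\mathcal{I}$ form a cell of $2^t$ runs: the
  $2^{|J|}$ points which agree with $\bm{s}^{(i)}$ outside $J$, each
  taken $2^{t-|J|}$ times. This gives $2^tnP=N_1$ runs. The sum of $s_I$
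  over the cell $(i,J)$ is $2^ts_I^{(i)}$ if $I\cap J=\emptyset$, and
  $0$ otherwise. Hence the sum of $s_I$ over all runs is $2^te_I$, where
  $e_I$ is an integer with $|e_I|\leq n/P$.

  As $\sum_I|e_I|\leq n$, we can assign $|e_I|$ indices $i$ to each $I$
  without using an index twice. If $i$ is assigned to $I$, then for
  every $J\in\mathcal{I}$ with $J\supseteq I$ multiply the multiplicity
  of each point $\bm{s}$ of the cell $(i,J)$ by
  \begin{equation*}
    1-\mathrm{sgn}(e_I)\,(-1)^{|J\setminus I|}\,s^{(i)}_{J\setminus I}\,s_J
    \in\{0,2\}\,.
  \end{equation*}
  The size of the cell is unchanged. For $I'\in\mathcal{I}$ the sum of
  $s_{I'}$ over the cell changes by
  $-\mathrm{sgn}(e_I)\,2^t(-1)^{|J\setminus I|}s^{(i)}_{I'\setminus I}$
  if $J\subseteq I'$, and not at all otherwise. Summed over
  $I\subseteq J\subseteq I'$, the change is $-\mathrm{sgn}(e_I)\,2^t$ if
  $I'=I$, and $0$ otherwise. So all sums vanish once every assigned
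  index has been treated.
\end{proof}

\begin{lemma}
  \label{lem:plan}
  Let $B\geq t\geq2$, $R\geq1$ and
  $0<\gamma\leq(10qR\log(eB/t))^{-2}$. Let $\nu$ be a normal formula of
  degree $t$ on $\mathbb{R}^q$ with nodes of norm at most $R\sqrt t$.
  Suppose that
  \begin{equation}
    \label{eq:spread}
    \max_b\|\bm{u}_b\|\leq\frac{\gamma^6}{\sqrt t}\,,\qquad
    \Bigl\|\sum_b\bm{u}_b\bm{u}_b^\top-\mathbf{I}_q\Bigr\|\leq\gamma^6\,.
  \end{equation}
  Then there is an orthogonal array of strength $t$ with $B$ factors and
  exactly $N_1$ runs such that $\sum_bs_b\bm{u}_b$ is within
  $5\gamma\sqrt t$ of a node for every run $\bm{s}$.
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:plan}]
  Lemma~\ref{lem:kernel} applies with $\eta=\gamma^3$ and
  $\Theta=\sqrt t/\gamma^2$. Expanding the product in~\eqref{eq:kernel}
  gives
  \begin{equation}
    \label{eq:moments}
    2^{-B}\sum_{\bm{s}}s_I\,\kappa(\bm{z},\bm{s})
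    =(1-\eta)^{|I|}\,\E\prod_{b\in I}\bm{u}_b^\top(\bm{z}+\ii\bm{W})\,.
  \end{equation}
  For $|I|\leq t$ the right-hand side is a polynomial in $\bm{z}$ of
  degree at most $t$. Its integral with respect to $\nu$ is therefore
  obtained by replacing $\bm{z}$ by a standard normal vector $\bm{Z}$
  independent of $\bm{W}$. The law of $\bm{Z}+\ii\bm{W}$ is invariant
  under multiplication by complex numbers of modulus $1$, and the
  product is homogeneous of degree $|I|$. So the integral
  of~\eqref{eq:moments} is $0$ for $I\in\mathcal{I}$, and it is $1$ for
  $I=\emptyset$.

  Let $\mu_0(\bm{s})$ be the sum of
  $2^{-B}\kappa(\bm{z},\bm{s})\,\nu(\bm{z})$ over the nodes $\bm{z}$ for
  which (i) holds. Then $\mu_0\geq0$. The omitted terms satisfy (ii), so
  the total mass of $\mu_0$ differs from $1$, and each
  $\sum_{\bm{s}}s_I\mu_0(\bm{s})$ with $I\in\mathcal{I}$ differs from
  $0$, by at most
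  \begin{equation*}
    \kappa_0=\gamma^{-3q/2}\exp\Bigl(\frac{R^2t}2-\frac t{2\gamma}\Bigr)\,.
  \end{equation*}
  Each of $1$, $\log(eB/t)$ and $R^2$ is at most $1/(100\gamma)$, and
  $q\log(1/\gamma)\leq q\gamma^{-1/2}\leq1/(10\gamma)$. Hence
  \begin{equation*}
    \frac2t\log(4P^2\kappa_0)\leq
    2+4\log\frac{eB}t+\frac{3q}2\log\frac1\gamma+R^2-\frac1\gamma<0\,.
  \end{equation*}
  Thus $\kappa_0\leq1/(4P^2)$, and the normalisation $\mu$ of $\mu_0$
  satisfies the hypothesis of Lemma~\ref{lem:round}.

  For each support point $\bm{s}$ of $\mu$, property (i) provides a node
  $\bm{z}$ with
  \begin{equation*}
    \Bigl\|\sum_bs_b\bm{u}_b-\bm{z}\Bigr\|
    \leq\frac{3\gamma\sqrt t+\eta R\sqrt t}{1-\eta}\leq4\gamma\sqrt t\,.
  \end{equation*}
  Changing at most $t$ signs moves the sum by at most
  $2\gamma^6\sqrt t\leq\gamma\sqrt t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:scores}]
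  Note that $Q>3/2$, so absolute constants are bounded by powers of $Q$.
  Put
  \begin{equation*}
    \gamma=Q^{-C_1}\,,\qquad\delta=\gamma^6\,,\qquad
    B=\lceil t\delta^{-5}\rceil\,.
  \end{equation*}
  Then $eB/t\leq2e\gamma^{-30}$. For a large absolute $C_1$ the
  condition on $\gamma$ in Lemma~\ref{lem:plan} holds, and
  $12\gamma\leq\varepsilon$. The constant $C$ is chosen last.

  \emph{The groups.} For large $C$ we have $\|\bm{a}_j\|^2\leq q/B$ for
  all $j$, while $\sum_j\|\bm{a}_j\|^2=q$. Placing the factors one by
  one into the currently lightest of $B$ groups gives a partition in
  which $\bm{\Sigma}_b=\sum_{j\in G_b}\bm{a}_j\bm{a}_j^\top$ has trace
  at most $2q/B$ for every $b$.

  \emph{The initial array.} Take an orthogonal array of strength $t$
  with $N_0=N(K,t)$ runs, so that $\log N_0\leq tQ$
  by~\eqref{eq:sizes}. Multiply its columns by independent uniform
  signs. The result $\mathcal{Y}$ still has strength $t$, and each of
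  its runs $\bm{y}$ is uniformly distributed. For a fixed run the
  vectors $\bm{u}_b=\sum_{j\in G_b}y_j\bm{a}_j$ are independent, and
  $\sum_b\E\,\bm{u}_b\bm{u}_b^\top=\mathbf{I}_q$. With $\lambda=8q/B$
  and an independent standard normal vector $\bm{W}$,
  \begin{equation*}
    \E\,e^{\|\bm{u}_b\|^2/\lambda}
    =\E\,e^{\sqrt{2/\lambda}\,\bm{W}^\top\bm{u}_b}
    \leq\E\,e^{\bm{W}^\top\bm{\Sigma}_b\bm{W}/\lambda}
    \leq\bigl(1-2\,\mathrm{tr}(\bm{\Sigma}_b)/\lambda\bigr)^{-1/2}\leq2\,.
  \end{equation*}
  Bernstein's inequality \citep[Theorem~2.8.1]{Ver} states that
  independent variables $Z_1,\ldots,Z_B$ with
  $\E\,e^{|Z_b|/\lambda}\leq2$ satisfy
  \begin{equation*}
    \mathrm{P}\Bigl(\Bigl|\sum_b(Z_b-\E Z_b)\Bigr|>\rho\Bigr)\leq
    2\exp\Bigl(-c\min\Bigl\{\frac{\rho^2}{B\lambda^2},
    \frac\rho\lambda\Bigr\}\Bigr)\,.
  \end{equation*}
  Call $b$ \emph{heavy} if $\|\bm{u}_b\|>\delta/\sqrt t$. We apply the
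  inequality with $\rho=\delta^2/(4q)$ to each of the $q^2$ entries of
  $\bm{u}_b\bm{u}_b^\top$, and to the variable which equals
  $\|\bm{u}_b\|^2$ for heavy $b$ and $0$ otherwise. The probability that
  any of these sums, for any run, deviates by more than $\rho$ is at
  most
  \begin{equation*}
    2(q^2+1)N_0\exp\Bigl(-\frac{c\,t}{1024\,\delta q^4}\Bigr)\,,
  \end{equation*}
  which is less than $1$ for large $C_1$. Furthermore
  \begin{equation*}
    \E\sum_{b\text{ heavy}}\|\bm{u}_b\|^2
    \leq\frac t{\delta^2}\sum_b\E\|\bm{u}_b\|^4
    \leq\frac t{\delta^2}\cdot3B\Bigl(\frac{2q}B\Bigr)^2
    \leq12q^2\delta^3\leq\frac{\delta^2}4\,.
  \end{equation*}
  So we can fix the column signs such that, for every
  $\bm{y}\in\mathcal{Y}$,
  \begin{equation}
    \label{eq:good}
    \Bigl\|\sum_b\bm{u}_b\bm{u}_b^\top-\mathbf{I}_q\Bigr\|\leq\frac{\delta^2}4\,,
    \qquad\sum_{b\text{ heavy}}\|\bm{u}_b\|^2\leq\frac{\delta^2}2\,.
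  \end{equation}

  \emph{The fold-over plans.} For each $\bm{y}$ replace the heavy
  $\bm{u}_b$ by $\bm{0}$. By~\eqref{eq:good} the new vectors
  satisfy~\eqref{eq:spread}, and the norms of the replaced vectors sum
  to at most $\delta\sqrt t/2$. Let $\mathcal{S}(\bm{y})$ be the array
  which Lemma~\ref{lem:plan} gives for the new vectors. All these arrays
  have the same size $N_1\leq Q^{C_2t}$. Lemma~\ref{lem:fold} therefore
  yields an orthogonal array of strength $t$ with $N_0N_1$ runs. For
  each of them $\bm{\ell}(\bm{x})=\sum_bs_b\bm{u}_b$ is within
  $6\gamma\sqrt t\leq\varepsilon\sqrt t/2$ of a node.

  \emph{Distinct runs.} Let $w=\lceil C_3tQ\rceil$, with $C_3$ so large
  that $2^w\geq2(ew/t)^tN_0N_1$. We have $w\leq K$ for large $C$,
  because the assumption on the $\bm{a}_j$ implies $K\geq tQ^{2C}$.
  By~\eqref{eq:sizes}, $\{-1,+1\}^w$ has a subgroup of strength $t$ and
  order at most $2(ew/t)^t\leq Q^{C_4t}$. It has at least $N_0N_1$
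  cosets, all of strength $t$. Give each run its own coset, and replace
  the run by those obtained on overwriting its first $w$ entries with
  the elements of this coset. The new runs are distinct.

  Let $1\leq|T|\leq t$. If $T$ contains one of the first $w$ factors,
  the sum of $x_T$ vanishes over each coset. Otherwise the total is a
  multiple of the previous total, which is $0$. So the strength is
  preserved. Each score moves by at most $2wQ^{-C}/\sqrt t$, which is at
  most $\varepsilon\sqrt t/2$ for large $C$. The number of runs is at
  most $N_0Q^{(C_2+C_4)t}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  (a) Let $\xi$ have strength $2m$ on $\mathcal{X}_{L,U}$. The functions
  $g_j=\binom Kj^{-1/2}\sum_{|T|=j}x_T$, $j=0,\ldots,m$, are orthonormal
  with respect to $\xi$. The function $Z=S/\sqrt{K-m+1}$ takes values in
  $[-\alpha_L,\alpha_U]$ on $\mathcal{X}_{L,U}$. So the matrix
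  $\tilde{\mathbf{J}}=(\int Zg_ig_j\,\mathrm{d}\xi)_{i,j}$ has its
  eigenvalues in this interval.

  Denote its last diagonal entry by $\tau$. All other entries are
  integrals of polynomials of degree at most $2m$, and can be computed
  under the full factorial. It follows that $\tilde{\mathbf{J}}$ is
  tridiagonal with diagonal $(0,\ldots,0,\tau)$ and off-diagonal entries
  \begin{equation*}
    \sqrt{\frac{j(K-j+1)}{K-m+1}}\geq\sqrt j\,,\qquad j=1,\ldots,m\,.
  \end{equation*}
  For any unit vector $\bm{c}$, the number
  $\bm{c}^\top\mathbf{J}_\tau\bm{c}$ therefore lies between the values
  of the quadratic form of $\tilde{\mathbf{J}}$ at $((-1)^j|c_j|)_j$ and
  at $(|c_j|)_j$. Thus the eigenvalues of $\mathbf{J}_\tau$ lie in
  $[-\alpha_L,\alpha_U]$, and Lemma~\ref{lem:jacobi}
  gives~\eqref{eq:wide}.

  (b) Put $t=2m$, $\varepsilon_1=\varepsilon/3$ and
  $\Delta=\varepsilon_1\sqrt t$. By~\eqref{eq:wide} and the monotonicity
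  of $r_m$, the interval
  $[-r_m(\alpha_L+\Delta),\,r_m(\alpha_U+\Delta)]$ is not empty.
  By~\eqref{eq:ratio}, $r_m(z)\geq-m/\Delta$ for $z\geq h_m+\Delta$. So
  the interval contains some $\tau$ with $|\tau|\leq m/\Delta$.
  Lemma~\ref{lem:jacobi} gives a normal formula $\nu$ of degree $t$
  whose nodes $z$ satisfy
  \begin{equation}
    \label{eq:nodes}
    -\alpha_L-\Delta\leq z\leq\alpha_U+\Delta\,,\qquad
    |z|\leq2\sqrt m+\frac m\Delta\leq\frac{\sqrt t}{\varepsilon_1}\,.
  \end{equation}

  Apply Theorem~\ref{thm:scores} with $q=1$, $a_j=K^{-1/2}$,
  $R=1/\varepsilon_1$ and accuracy $\varepsilon_1$. The parameter of
  that theorem is then at most $9Q^2$. For large $C$, the assumption
  $K\geq mQ^C$ implies both its hypothesis and
  $m\leq\varepsilon_1^2K$. We obtain a simple array of the stated size
  in which every run has $|S(\bm{x})/\sqrt K-z|\leq\Delta$ for some node
  $z$. As $\sqrt K-\sqrt{K-m+1}\leq m/\sqrt K$, it follows
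  from~\eqref{eq:nodes} that
  \begin{equation}
    \label{eq:final}
    S(\bm{x})\leq z\sqrt{K-m+1}+\frac{m|z|}{\sqrt K}+\Delta\sqrt K
    \leq2U-K+3\Delta\sqrt K\,.
  \end{equation}
  Hence $d(\bm{x})\leq U+\frac32\Delta\sqrt K\leq
  U+\varepsilon\sqrt{mK}$. The lower bound follows in the same way.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fixed}]
  Combine both parts of Theorem~\ref{thm:main}, with
  $\varepsilon=1/(\sqrt m\log K)$. For large $K$ we have
  $Q\leq(\log K)^3$ and
  $N(K,2m)\leq(2K)^m\leq(2m)^mp\leq p\,(\log K)^m$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sym}]
  Apply Theorem~\ref{thm:scores} to the formula given by $\mathbf{J}_0$,
  with $q=1$, $a_j=K^{-1/2}$, $R=2$ and $\varepsilon=1/\log(K/t)$. Then
  $Q=O(\log^2(K/t))$, so the hypothesis holds eventually.
  By~\eqref{eq:sizes}, $\log N(K,t)\geq(t/3)\log(K/t)$, which gives
  $Q^{Ct}=N(K,t)^{o(1)}$. Also $\varepsilon\sqrt t=o(h_{m+1})$, because
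  $h_{m+1}\geq\sqrt m$. The last assertion is
  Theorem~\ref{thm:main}(a) with $L+U=K$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
  Take $\nu$ from~\eqref{eq:nodes} with $m=1$, and let
  $\gamma=(\varepsilon/2)^{C_1}$. Let $n=4^r$ be the largest power of
  $4$ not exceeding $\gamma^{12}K/18$. Split the factors into
  $B=\lceil K/n\rceil\leq73\gamma^{-12}$ groups, all of size $n$ except
  possibly the last.

  The $r$-th Kronecker power of $\bm{1}_4\bm{1}_4^\top-2\mathbf{I}_4$ is
  a Hadamard matrix of order $n$ with all row sums $\sqrt n$. An initial
  segment of a row splits into at most three aligned blocks of each
  length $4^i$, and each such block has sum $\pm2^i$. So the segment has
  sum at most $3\sqrt n$ in absolute value. Let $\mathcal{Y}$ consist of
  the $n$ rows of $B$ copies of this matrix placed side by side, cut off
  after $K$ columns. Columns in the same group are orthogonal, which is
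  all that Lemma~\ref{lem:fold} requires for $t=2$.

  For every run, the numbers $u_b=K^{-1/2}\sum_{j\in G_b}y_j$ satisfy
  $|u_b|\leq3\sqrt{n/K}$ and $|\sum_bu_b^2-1|\leq9n/K$. This
  implies~\eqref{eq:spread}. For large $C_1$, Lemma~\ref{lem:plan}
  applies with $R=3/\varepsilon$, and $5\gamma\leq\varepsilon/3$.
  Lemma~\ref{lem:fold} gives an orthogonal array with
  $nN_1\leq(2/\varepsilon)^CK$ runs, and~\eqref{eq:relaxed} follows as
  in~\eqref{eq:final}.
\end{proof}

\section*{Appendix B: Table}
\begin{table}[H]
\centering
\caption{Bounds on $\max|S(\bm{x})|/\sqrt K$ for fully efficient designs
  of fixed order $m$ as $K\to\infty$. The Weil column is the general
  bound for $K$ a power of $2$. The last column is attained in
  Corollary~\ref{cor:sym} and cannot be improved at any run size.}
\label{tab:widths}
\fbox{%
\begin{tabular}{rrrr}
  $m$ & approximate designs & BCH and Weil & present arrays\\
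      & $10\sqrt m$ & $2m$ & $h_{m+1}$\\
  \hline
  1 & 10.0 & 2 & 1.000\\
  2 & 14.1 & 4 & 1.732\\
  3 & 17.3 & 6 & 2.334\\
  4 & 20.0 & 8 & 2.857\\
  5 & 22.4 & 10 & 3.324\\
  10 & 31.6 & 20 & 5.188\\
\end{tabular}}
\end{table}

\end{document}
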